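\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wx}{\widehat{x}}
\newcommand{\wo}{\widehat{\omega}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\card}{card}

\title{A Short Proof of Finite-Step Convergence for\\ Truncated Huber Sparse Signal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Morigi, Ng and Wen recover sparse signals by minimizing a truncated Huber penalty with block coordinate descent (BCD). Their main theorem asserts that, under spark conditions, the method reaches a local minimizer in finitely many steps. This paper treats the noise-free and noisy models by one short argument. An index can join the support of the auxiliary binary variable only when the objective drops strictly. This happens finitely often, and afterwards the support can only shrink. The proof needs no matrix inverses, multipliers, compactness or spark conditions. The final iterate is a local minimizer exactly when it has no tie at the threshold. This proviso is absent from the original statement, and an example shows that it is necessary. Under the original hypotheses it holds for almost all data, and a tie-breaking rule enforces it for all data. An explicit bound on the number of iterations follows by refining the same count.
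\end{abstract}

\noindent\textbf{Key words.} truncated Huber penalty, sparse signal recovery, block coordinate descent, finite termination, local optimality

\smallskip
\noindent\textbf{MSC codes.} 90C26, 65K10, 94A12

\section{Introduction}\label{sec:intro}
In sparse signal recovery, one seeks a vector $x\in\rr^n$ with few significant entries from exact or noisy measurements $b\approx Ax$, where $A\in\rr^{m\times n}$ and $m<n$. Minimizing the number of non-zero entries is NP-hard \cite{Nat}, while the convex $L_1$ penalty \cite{CDS} shrinks the large entries along with the small ones. Yang, Morigi, Ng and Wen \cite{YMNW} therefore use the truncated Huber (TH) penalty
\[
\Phi_\mu(x)=\sum_{i=1}^n\min\Bigl(1,\frac{x_i^2}{\mu^2}\Bigr),\qquad \mu>0,
\]
which is known in image restoration as the truncated quadratic \cite{BZ,Nik}. Both of their models have the form
\begin{equation}\label{model}
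\min_{x\in\cS}\ \cG(x):=\frac{\alpha}{2}\|Ax-b\|_2^2+\Phi_\mu(x),\qquad\alpha>0.
\end{equation}
In the noise-free case $\cS=\{x\mid Ax=b\}$, so the first term vanishes. In the noisy case $\cS=\rr^n$.

The BCD method of \cite{YMNW} alternates between a least squares step and a thresholding step. The main result there \cite[Theorems 3.3 and 3.4]{YMNW} states that, under the spark conditions recalled in \eqref{hyp} below, the iterates are bounded and reach a minimizer of \eqref{model} in finitely many steps. Its proof obtains invertibility from a Schur complement, extracts a convergent subsequence, and passes to the limit in the optimality equations. It then applies a characterization of local minimizers, one for each model \cite[Theorems 2.7 and 2.8]{YMNW}.

The statement needs two qualifications. First, ``minimizer'' must mean local minimizer, as it does in that proof. Second, the characterizations require the limit $\wx$ to satisfy $|\wx_i|\ne\mu$ for all $i$, which is not checked in \cite{YMNW}. This requirement can fail under \eqref{hyp}, and then the printed conclusion is false (section~\ref{sec:examples}). We prove the conclusion for the unchanged algorithm in every case in which it is true. We also prove it without exception when ties in the thresholding step are broken suitably.

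Several earlier works are close to ours. Combining descent with a finite number of configurations is classical for $K$-means \cite{SI}. Barratt, Angeris and Boyd \cite[section 3]{BAB} invoke this principle in a remark on sums of clipped convex functions, a class that contains \eqref{model}; the remark does not address steps of equal objective value or local optimality. For a larger class, Van Dessel and Glineur \cite{VG} prove that accumulation points of alternating minimization are critical, and observe that a stationary point with a single active piece is a local minimizer. Local minimizers are characterized by Nikolova \cite{Nik} for the truncated quadratic and by Dao and Tam \cite[Proposition 5.2]{DT} for minima of convex functions; Lemma~\ref{lem:opt} is a version of these facts. Fornasier and Ward \cite{FW} prove that a different iteration converges to a local minimizer of the noisy model. Li, Metel and Takeda \cite{LMT} show that $K$-means can stop at a tie that is not locally optimal, and repair this by reassigning one tied point. Our tie-breaking rule is the analogue of theirs. None of these results is used in the proofs below.

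The simplification comes from following the binary variable alone and asking for strict descent only when one of its entries changes from $0$ to $1$. For a thresholding step, this strictness is just the inequality $x_i^2/\mu^2>1$. Thus the least squares step need not even have a unique solution, and no limit has to be taken. The whole convergence proof consists of Lemma~\ref{lem:opt} and Theorem~\ref{thm:main}.

Section~\ref{sec:model} sets up the surrogate function and the test for local optimality. Section~\ref{sec:bcd} proves convergence, specializes it to the hypotheses of \cite{YMNW}, and adds an iteration bound. Section~\ref{sec:examples} gives the examples, and section~\ref{sec:concl} concludes.

\section{Truncated Huber-penalized models}\label{sec:model}
We write $\supp(x)=\{i\mid x_i\neq0\}$ and $\|x\|_0=\card(\supp(x))$, and $e_i$ denotes the $i$-th unit vector. The number $\spark(A)$ is the least value of $\|v\|_0$ over non-zero $v\in\ker A$. A \emph{mask} is a vector $\omega\in\{0,1\}^n$. The affine set $\cS$ is assumed to be non-empty.

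\subsection{Surrogate function}
A mask selects one of the two branches in each term of $\Phi_\mu$. This gives the surrogate of \cite{YMNW},
\[
\cJ(x,\omega)=\frac{\alpha}{2}\|Ax-b\|_2^2+\sum_{i=1}^n\Bigl((1-\omega_i)\frac{x_i^2}{\mu^2}+\omega_i\Bigr).
\]
Let $\cH(x)$ be the mask with support $\{i\mid |x_i|>\mu\}$. It selects a smallest branch in every term, so
\begin{equation}\label{major}
\cG(x)=\cJ(x,\cH(x))\le\cJ(x,\omega)\qquad\text{for all } x \text{ and all masks }\omega.
\end{equation}
The inequality is strict if $\omega_i=0$ and $|x_i|>\mu$ for some $i$.

Minimizing $\cJ(\cdot,\omega)$ over $\cS$ is a linear least squares problem and therefore has a solution. For each mask we fix any one solution $X(\omega)$ and put
\[
V(\omega)=\min_{x\in\cS}\cJ(x,\omega)=\cJ(X(\omega),\omega).
\]

\subsection{Optimality conditions}
We say that $x\in\cS$ has a \emph{tie} at $i$ if $|x_i|=\mu$ and the $i$-th coordinate is not constant on $\cS$. In the setting of \cite{YMNW} the second condition is automatic. This is clear if $\cS=\rr^n$. If $\spark(A)=m+1$, each column of $A$ is a combination of the others, so for each $i$ there is a $v\in\ker A$ with $v_i\ne0$.

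\begin{lemma}\label{lem:opt}
Suppose that $x$ minimizes $\cJ(\cdot,\omega)$ over $\cS$ and that $\omega=\cH(x)$.
\begin{enumerate}[(1)]
\item If $x$ has no tie, then $x$ is a local minimizer of \eqref{model}.
\item If $x$ has a tie at $i$, then $x$ is not a local minimizer, and $V(\omega+e_i)<V(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every $z\in\cS$ near $x$ has $\cH(z)=\omega$, so
\begin{equation}\label{local}
\cG(z)=\cJ(z,\omega)\ge\cJ(x,\omega)=\cG(x).
\end{equation}

(2) Here $\omega_i=0$. Take a line $x+tv$ in $\cS$ with $v_i=x_i$, and let
\[
g(t):=\cJ(x+tv,\omega+e_i)=\cJ(x+tv,\omega)+1-(1+t)^2 .
\]
Since $\cJ(x+tv,\omega)$ is minimal at $t=0$, we have $g'(0)=-2$. Hence $g(t)<g(0)=\cG(x)=V(\omega)$ for all small $t>0$. Both claims follow, because $\cG(x+tv)$ and $V(\omega+e_i)$ are at most $g(t)$.
\end{proof}

\section{Block coordinate descent method}\label{sec:bcd}

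\subsection{Numerical scheme}
From an initial mask $\omega^0$, the BCD method computes
\begin{equation}\label{bcd}
x^{k+1}=X(\omega^k),\qquad \omega^{k+1}=\cH(x^{k+1}),\qquad k=0,1,2,\dots
\end{equation}
This is the BCD-TH algorithm of \cite{YMNW}, where $X$ is written out in closed form. As in the analysis there, we consider the infinite sequence in exact arithmetic. We also consider the following optional rule.
\begin{quote}
\textbf{Rule (T).} If $\cH(x^{k+1})=\omega^k$ and $x^{k+1}$ has a tie, choose one tied index $i$ and set $\omega^{k+1}=\omega^k+e_i$ instead.
\end{quote}
The two branches agree at a tie, so this $\omega^{k+1}$ also minimizes $\cJ(x^{k+1},\cdot)$. The rule is therefore an admissible choice in the alternating minimization schemes of \cite[sections 3.2 and 3.3]{YMNW}.

\subsection{Convergence analysis}
The following theorem covers both models and places no condition on $A$ or on the initial value.

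\begin{theorem}\label{thm:main}
For every initial mask, with or without rule \textup{(T)}, the sequence $(x^k,\omega^k)$ equals a fixed pair $(\wx,\wo)$ after finitely many steps. In particular, it is bounded. The point $\wx$ is a local minimizer of \eqref{model} if and only if it has no tie. With rule \textup{(T)}, it is always a local minimizer.
\end{theorem}

\begin{proof}
Say that $i$ \emph{enters} at step $k$ if $\omega_i^k=0$ and $\omega_i^{k+1}=1$. At an ordinary step \eqref{bcd}, inequality \eqref{major} gives
\begin{equation}\label{descent}
V(\omega^{k+1})\le\cJ(x^{k+1},\omega^{k+1})\le\cJ(x^{k+1},\omega^k)=V(\omega^k),
\end{equation}
and the second inequality is strict if some index enters. At a step that uses (T), we have $V(\omega^{k+1})<V(\omega^k)$ by Lemma~\ref{lem:opt}(2).

Since $V$ takes finitely many values, indices enter at only finitely many steps. After these, the support of $\omega^k$ can only shrink, so $\omega^k$ is eventually a constant $\wo$, and $x^k$ is eventually $\wx:=X(\wo)$. Rule (T) changes the mask, so from then on it is not triggered. Hence $\wo=\cH(\wx)$, and $\wx$ has no tie if the rule is in force. Lemma~\ref{lem:opt} now gives the remaining claims.
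\end{proof}

We next specialize to the hypotheses of \cite[Theorems 3.3 and 3.4]{YMNW}. With an initial point $x^0\in\cS$, whose feasibility is implicit in the descent estimate there, they read
\begin{equation}\label{hyp}
\cJ(x^0,\omega^0)<\spark(A),\quad\text{and in the noise-free case}\quad\spark(A)=m+1.
\end{equation}
They make the choice of $X$ immaterial, and they yield two further conclusions.

\begin{corollary}\label{cor:spark}
Assume \eqref{hyp}. Then every least squares problem met by the iteration has a unique solution. The final iterate $\wx$ is a strict local minimizer of \eqref{model} unless $|\wx_i|=\mu$ for some $i$. This exception never occurs with rule \textup{(T)}. Without the rule, it occurs only for $b$ in a finite union of affine hyperplanes determined by $A$, $\mu$ and $\alpha$.
\end{corollary}

\begin{proof}
Every mask of the iteration satisfies
\begin{equation}\label{size}
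\|\omega^k\|_0\le V(\omega^k)\le V(\omega^0)\le\cJ(x^0,\omega^0)<\spark(A).
\end{equation}
Let $\|\omega\|_0<\spark(A)$. Two solutions of a least squares problem have the same residual, so two minimizers of $\cJ(\cdot,\omega)$ on $\cS$ differ by a vector $v$ with $Av=0$ and $\supp(v)\subseteq\supp(\omega)$. Thus $v=0$. This proves uniqueness and makes \eqref{local} strict for $z\ne x$.

For every $b\in\rr^m$, the vector $X(\omega)$ is then the unique solution of optimality equations that are linear in $(x,b)$, so it depends linearly on $b$. As $\mu\ne0$, each of the finitely many equations $X(\omega)_i=\pm\mu$ defines an affine hyperplane or the empty set. The rest is Theorem~\ref{thm:main}.
\end{proof}

\subsection{Number of iterations}
This subsection is not needed for the results above. It shows that each entering index lowers $V$ by a fixed amount. The idea of paying for support changes with a fixed decrease is familiar from iterative hard thresholding; see Lu \cite{Lu}.

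Let $A\neq0$. In the noise-free case assume $n\ge2m$; the derivation in \cite[section 3.2]{YMNW} assumes $n>2m$. Write $A_U$ for the submatrix with columns in $U$ and $\dagger$ for the pseudoinverse, and set
\[
\gamma=\tfrac12\alpha\mu^2\|A\|_2^2\quad\text{(noisy case)},\qquad
\gamma=\max_{1\le\card(U)\le m}\|A_{U^c}^\dagger A_U\|_2^2\quad\text{(noise-free case)}.
\]

\begin{proposition}\label{prop:count}
Under \eqref{hyp}, with or without rule \textup{(T)}, we have $\omega^{k+1}=\omega^k$ for some $k<(1+2\gamma)\spark(A)$. The sequence is constant from index $k+1$ on.
\end{proposition}

\begin{proof}
Consider a step from $\omega$ to $\omega'$ whose set $E$ of entering indices is non-empty, and let $x=X(\omega)$. Let $u$ equal $x$ on $E$ and $0$ elsewhere. Put $s=\|u\|_2^2/\mu^2\ge\card(E)$ and $U=E\cup\supp(\omega)$.

We choose a direction $v$ parallel to $\cS$ with $v_U=u_U$. In the noisy case take $v=u$. In the noise-free case, each index of $U$ contributes at least $1$ to $\cJ(x,\omega)$, so $\card(U)\le m$ by \eqref{size}. Hence $A_{U^c}$ has at least $m$ columns and has rank $m$, and $v_{U^c}=-A_{U^c}^\dagger A_Uu_U$ gives $Av=0$. In both cases $\gamma>0$, and the coefficient of $t^2$ in $\cJ(x+tv,\omega')$ is
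\[
\tfrac{\alpha}{2}\|Av\|_2^2+\|v_{U^c}\|_2^2/\mu^2\le\gamma s .
\]
Up to a constant, $\cJ(x+tv,\omega')-\cJ(x+tv,\omega)$ equals $-s(1+t)^2$, so the coefficient of $t$ is $-2s$, as in Lemma~\ref{lem:opt}(2). Taking $t=1/\gamma$ yields
\[
V(\omega')\le\cJ(x,\omega')-s/\gamma\le V(\omega)-\card(E)/\gamma .
\]

Since $V\ge0$, indices enter the support $N\le\gamma V(\omega^0)$ times in total. They leave it at most $\|\omega^0\|_0+N$ times. By \eqref{size}, the mask therefore changes at most $\|\omega^0\|_0+2N<(1+2\gamma)\spark(A)$ times. A step that leaves the mask unchanged is repeated forever.
\end{proof}

\section{Numerical examples}\label{sec:examples}
The following exact computation justifies the two qualifications made in section~\ref{sec:intro}. Let $\mu=1$, $\alpha=2$ and $A=(2,1,1)$, so that $m=1$ and $\spark(A)=2$. Put $c=6$ in the noise-free case and $c=7$ in the noisy case. For $\sqrt c<b\le c/2$, start from
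\[
\omega^0=0,\qquad x^0=X(0)=\frac bc\,(2,1,1)^\top .
\]
Then $\cJ(x^0,\omega^0)=b^2/c\le c/4<2$, so \eqref{hyp} holds. Moreover $\cH(x^0)=0$, so the iteration \eqref{bcd} stays at $x^0$.
\begin{enumerate}[(1)]
\item \emph{The limit need not be a global minimizer.} Throughout this range of $b$, the feasible point $z=(b/2,0,0)^\top$ has $\cG(z)=1<b^2/c=\cG(x^0)$.
\item \emph{The limit need not be a local minimizer.} For $b=c/2$, the point $x^0=(1,\frac12,\frac12)^\top$ has a tie. Along $v=(1,-1,-1)^\top\in\ker A$,
\[
\cG(x^0+tv)=\cG(x^0)-2t(1-t)<\cG(x^0),\qquad 0<t<1 .
\]
With rule (T), the iteration instead sets $\omega^1=e_1$ and stops at the strict local minimizer $x^2=z$.
\end{enumerate}
Assuming $m\ll n$ does not remove either phenomenon. If the last two entries of $A$ are replaced by $n-1\ge2$ copies of $\sqrt{2/(n-1)}$, then $x^0=(b/c)A^\top$ is again a fixed point with value $b^2/c$. For $b=c/2$ it again has a tie, so Lemma~\ref{lem:opt}(2) applies.

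\section{Conclusions}\label{sec:concl}
Finite-step convergence of BCD for both TH models follows from the chain \eqref{descent} and the finiteness of the set of masks. Local optimality follows from \eqref{local}. The spark conditions of \cite{YMNW} are needed for neither; they provide uniqueness of the iterates and strictness of the minimizer. A tie is the only obstruction to local optimality of the final iterate, and rule (T) removes it. We do not know whether the dependence on $\gamma$ in Proposition~\ref{prop:count} is sharp.

\begin{thebibliography}{99}

\bibitem{BAB}
S.~Barratt, G.~Angeris, and S.~Boyd, \emph{Minimizing a sum of clipped convex functions}, Optim. Lett., 14 (2020), pp.~2443--2459; arXiv:1910.12342.

\bibitem{BZ}
A.~Blake and A.~Zisserman, \emph{Visual Reconstruction}, MIT Press, Cambridge, MA, 1987.

\bibitem{CDS}
S.~S. Chen, D.~L. Donoho, and M.~A. Saunders, \emph{Atomic decomposition by basis pursuit}, SIAM Rev., 43 (2001), pp.~129--159.

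\bibitem{DT}
M.~N. Dao and M.~K. Tam, \emph{Union averaged operators with applications to proximal algorithms for min-convex functions}, J. Optim. Theory Appl., 181 (2019), pp.~61--94; arXiv:1807.05810.

\bibitem{FW}
M.~Fornasier and R.~Ward, \emph{Iterative thresholding meets free-discontinuity problems}, Found. Comput. Math., 10 (2010), pp.~527--567; arXiv:0901.2605.

\bibitem{LMT}
M.~Li, M.~R. Metel, and A.~Takeda, \emph{Modified K-means algorithm with local optimality guarantees}, in Proceedings of the International Conference on Machine Learning, 2025; arXiv:2506.06990.

\bibitem{Lu}
Z.~Lu, \emph{Iterative hard thresholding methods for $l_0$ regularized convex cone programming}, Math. Program., 147 (2014), pp.~125--154; arXiv:1211.0056.

\bibitem{Nat}
B.~K. Natarajan, \emph{Sparse approximate solutions to linear systems}, SIAM J. Comput., 24 (1995), pp.~227--234.

\bibitem{Nik}
M.~Nikolova, \emph{Thresholding implied by truncated quadratic regularization}, IEEE Trans. Signal Process., 48 (2000), pp.~3437--3450.

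\bibitem{SI}
S.~Z. Selim and M.~A. Ismail, \emph{K-means-type algorithms: A generalized convergence theorem and characterization of local optimality}, IEEE Trans. Pattern Anal. Mach. Intell., 6 (1984), pp.~81--87.

\bibitem{VG}
G.~Van Dessel and F.~Glineur, \emph{Global and local approaches for the minimization of a sum of pointwise minima of convex functions}, arXiv:2501.19372, 2025.

\bibitem{YMNW}
L.~Yang, S.~Morigi, M.~K. Ng, and Y.-W. Wen, \emph{Truncated Huber penalty for sparse signal recovery with convergence analysis}, arXiv:2504.04509, 2025.

\end{thebibliography}
\end{document}
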